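# On the number of active oscillators in pure cascade realizations of stable linear quantum stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer function of a passive linear quantum stochastic system is known to be realizable by a cascade of passive one degree of freedom oscillators. This paper asks how many oscillators must be active (pumped) when the system is not passive. For a generic stable system with $n$ degrees of freedom and $m$ fields, a stable cascade that uses only those fields has $n$ active oscillators. The dependence on $n$ disappears if the cascade may carry spare fields that end up exactly decoupled from the given ones. Every stable system then has a stable pure cascade realization of its transfer function with at most $4m$ active oscillators and at most $9m$ spare fields, and some stable systems need $2m$ active oscillators. For $m=1$ the bound four is attained by an explicit example, while a generic stable system with $n\ge6$ needs exactly three.

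## 1 Background and Motivation

Nurdin, James and Doherty [1] synthesized an arbitrary linear quantum stochastic system from one degree of freedom oscillators, connected in cascade and also coupled by a direct interaction Hamiltonian. Nurdin [2] characterized the systems for which the cascade alone is enough. He also proved that the transfer function of a passive system is always that of a cascade of *passive* oscillators, extending a result of Petersen [3].

For active systems, Nurdin, Grivopoulos and Petersen [4] showed that a generic system with $n$ degrees of freedom has the transfer function of a cascade of $n$ oscillators. Grivopoulos and Petersen [5] gave a different realization, with feedback through a static active network whose size grows with $n$.

An active oscillator requires a pumped nonlinear element, whereas a passive one is an empty cavity. It is therefore natural to ask how few active oscillators a cascade can have. We will see that in the realization of [4], generically, all $n$ are active.

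In classical network theory the number of active elements can be bounded by the number of ports [6, 7]. Those constructions put the active elements in feedback loops, where one element can move every pole. In a cascade an oscillator influences only two poles, and the light passes it only once.

The main result of this paper is that a bound of the classical kind holds nevertheless. Every stable system with $m$ fields is realized exactly by a stable pure cascade with spare fields in which at most $4m$ oscillators are active. No genericity is assumed, and no feedback, direct interaction or ideal broadband squeezer is used. The order in $m$ is optimal, and for $m=1$ we find both the worst-case number and, for $n\geq 6$, the generic number. The proof uses quadratic storage functions in the sense of Willems [8] and rests on the two main theorems of [2].

Section 2 collects notation and known facts, and Section 3 states the problem. Section 4 describes what sections of a cascade can do to a signal. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 concludes.

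## 2 Preliminaries

### 2.1 Notation

The symbols $^\#$, $\Re$ and $\Im$ denote entrywise conjugate, real part and imaginary part, and $^\dagger$ is the conjugate transpose. We write $(X;Y)$ for $X$ stacked on $Y$, and $\operatorname{row}(X)$ for the complex row space. Put
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad \sigma=\tfrac12\begin{bmatrix}1&i\end{bmatrix},\quad \Theta=\operatorname{diag}(J,\dots,J),\quad \Sigma=\operatorname{diag}(\sigma,\dots,\sigma),$$
with sizes given by context. Then $\Sigma^\dagger\Sigma=\frac14(I+i\Theta)$. Every complex matrix $W$ equals $\Sigma W^q$ for a unique real $W^q$. For a real rational matrix $\Xi$, let $\Xi^\sim(s)=\Xi(-s)^T$.

### 2.2 Linear quantum stochastic systems

We use the conventions of [2]. A system $G=(S,Kx,\frac12x^TRx)$ with $n$ degrees of freedom and $m$ fields has $S$ unitary, $K\in\mathbb C^{m\times2n}$ and $R$ real symmetric. Its transfer function $\Xi_G$, in quadrature form, is that of the real system
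$$\dot x=Ax+Bu,\quad \Sigma y=Kx+S\Sigma u,\qquad A=2\Theta(R+\Im\{K^\dagger K\}),\quad B=4\Theta\,\Im\{K^\dagger S\Sigma\}.\tag1$$
It satisfies $\Xi_G^\sim\Theta\,\Xi_G=\Theta$, and cascading multiplies transfer functions. With $C=K^q$, a pair $(A,K)$ arises from some $R$ exactly when
$$\Theta A+A^T\Theta=-4\Im\{K^\dagger K\}=-C^T\Theta C.\tag2$$
If $S=I$, then
$$y=Cx+u,\qquad B=\Theta C^T\Theta,\qquad \dot x=A^\times x+By,\qquad A^\times=A-BC=\Theta A^T\Theta.\tag3$$

The system is *stable* if $A$ is Hurwitz. Since $A^\times$ is similar to $-A^T$, it then shares no eigenvalue with $A$. Hence a stable system is controllable and observable.

An *oscillator* is a system with $n=1$. A system is *passive* if $Kx=\tilde Ka$ and its Hamiltonian is $\frac12a^\dagger\tilde Ra$ plus a constant, where $a=\Sigma x$. Otherwise it is *active*. Passive systems satisfy $\frac d{dt}|x|^2=|u|^2-|y|^2$.

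A stable proper complex rational matrix $U$ is *inner* if $U^\dagger U=I$ on the imaginary axis. We use the following results.

- **(F1)** [2, Lemma 3, Theorem 4]. A system is a cascade of oscillators if and only if $A$ is lower $2\times2$ block triangular. The diagonal blocks are the $A$ matrices of the oscillators. All scattering matrices can be collected in the first oscillator without changing which oscillators are passive.
- **(F2)** [2, Theorem 7]. A passive system is related by a symplectic change of coordinates to a cascade of passive oscillators.
- **(F3)** (Lossless bounded real lemma [9].) The square inner matrices of McMillan degree $d$ are exactly the $U$ with $\Sigma\,\Xi_F=U\Sigma$ for a stable passive system $F$ with $d$ degrees of freedom.

Stable systems with $S=I$ are parametrized, up to similarity, by the pairs $(A,C)$ for which $A$ is Hurwitz and the solution $\Omega$ of $\Omega A+A^T\Omega=-C^T\Theta C$ is invertible. Indeed, one may then choose coordinates with $\Omega=\Theta$. These pairs form an open subset of $\mathbb R^{4n^2+4mn}$. A property is *generic* if it holds outside a semialgebraic subset of lower dimension. One may equally use $(A,B)$ as parameters, since $B=-\Omega^{-1}C^T\Theta$ and $A\Omega^{-1}+\Omega^{-1}A^T=B\Theta B^T$.

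## 3 Synthesis with spare fields

**Definition 1.** Let $G$ be stable, with $m$ fields. A stable cascade of oscillators $\mathcal C$ with $m+m'$ fields *realizes $G$ with $m'$ spare fields* if
$$\Xi_{\mathcal C}=\operatorname{diag}(\Xi_G,\Xi')$$
for some $\Xi'$. The least number of active oscillators in such a cascade, over all $m'$, is denoted by $\alpha(G)$.

**Remark 2.** The spare inputs contribute nothing, not even noise, to the $m$ main outputs. It suffices to check that the first block column of $\Xi_{\mathcal C}$ is $(\Xi_G;0)$, since $\Xi_{\mathcal C}^\sim\Theta\,\Xi_{\mathcal C}=\Theta$ then forces the upper right block to vanish. A constant unitary acting on the fields can be absorbed into an adjacent oscillator without affecting passivity. We therefore assume from now on that $G$ has $S=I$.

## 4 Conditions for transforming signals by a cascade

Fix a stable $G$. We follow the signals along a cascade whose main inputs carry $u$ and whose spare inputs carry no signal. All of them will be linear functions of $(x;u)$, where $x$ is the state of $G$.

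A matrix $Z$ with $2n$ columns is identified with $[Z\ \ 0]$, acting on $(x;u)$. Time derivatives of linear and quadratic functions of $x$ are represented by
$$\dot Z=Z[A\ \ B],\qquad \partial Q=\begin{bmatrix}A^TQ+QA&QB\\B^TQ&0\end{bmatrix}.$$
Thus $\partial(Z^\dagger MZ)=Z^\dagger M\dot Z+\dot Z^\dagger MZ$. With $\Gamma(s)=((sI-A)^{-1}B;\,I)$ we have $\dot Z\Gamma=sZ\Gamma$.

A *beam* is a complex matrix $W$ with $2n+2m$ columns. Each row is the amplitude of one field, and zero rows may be added freely. A system $F$ *carries* $W$ to $W'$ if $\Xi_FW^q\Gamma=W'^q\Gamma$. We must carry $W_{\rm in}=[0\ \ \Sigma]$ to $W_{\rm out}=[K\ \ \Sigma]$.

Beams with the same Gram matrix $P=W^\dagger W$ differ by a constant unitary, so only $P$ matters. By (1) and (2),
$$\Im\{P_{\rm in}-P_{\rm out}\}=\partial(\tfrac14\Theta).\tag4$$
We write $P\to_rP'$ if a stable cascade with at most $r$ active oscillators carries a beam with Gram matrix $P$ to one with Gram matrix $P'$, and $\Im\{P-P'\}=\partial\Omega$ for some real skew-symmetric $\Omega$. Arrows compose, and their indices add. The same positive semidefinite matrix may be added to both sides, by means of fields that bypass the cascade.

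Finally, define the complex subspaces
$$\mathcal N=\{(0;u):\Sigma u=0\},\qquad \mathcal K=B\ker\Sigma .$$
Note that $\dim\mathcal K\le m$. Call $P\succeq0$ *regular* if $\ker P=\mathcal N$. Equivalently, $\operatorname{row}(P)$ consists of all rows $[\ell\ \ c\Sigma]$. In a regular beam every linear function of the state is available as a combination of field amplitudes.

The first lemma is an instance of the standard lurking isometry argument [10].

**Lemma 3.** *If $Q$, $P$ and $P-\partial Q$ are positive semidefinite, then $P\to_0P-\partial Q$, using at most $\operatorname{rank}Q$ oscillators.*

**Proof.** Write $P=W^\dagger W$ and $P-\partial Q=W'^\dagger W'$ with equally many rows. Write $Q=Z^\dagger Z$ with $Z$ of full row rank. The matrices $(W;(Z-\dot Z)/\sqrt2)$ and $(W';(Z+\dot Z)/\sqrt2)$ have the same Gram matrix, so a unitary $O=[O_{jk}]$ maps the first to the second.

Multiply by $\Gamma$ and use $(Z-\dot Z)\Gamma=\zeta(Z+\dot Z)\Gamma$, where $\zeta=(1-s)/(1+s)$. Elimination gives
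$$W'\Gamma=UW\Gamma,\qquad U=O_{11}+\zeta O_{12}(I-\zeta O_{22})^{-1}O_{21}.$$
Since $O$ is unitary, $U$ is inner, of degree at most $\operatorname{rank}Q$. By (F2) and (F3) there is a stable passive cascade $F$ with $\Sigma(\Xi_FW^q-W'^q)\Gamma=0$. For real $s$ the factor to the right of $\Sigma$ is real, so it vanishes. ∎

**Lemma 4.** *Let $P=W^\dagger W$, let $Z$ be real of size $2r\times2n$, and let $A_0$ be real, Hurwitz and lower $2\times2$ block triangular. Suppose that*
$$\dot Z=A_0Z+4\Theta\,\Im\Lambda,\qquad \Lambda=K_0^\dagger W.$$
*Let $D\succ K_0^\dagger K_0$ be Hermitian with $\Im D=-\frac14(\Theta A_0+A_0^T\Theta)$. Then, using $r$ oscillators,*
$$P\to_rP'=P+Z^T\Lambda+\Lambda^\dagger Z+Z^TDZ.$$
*Moreover $\operatorname{row}(P')=\operatorname{row}(P)+\operatorname{row}(Z)$ and $\Im\{P-P'\}=\partial(\frac14Z^T\Theta Z)$.*

**Proof.** Put $K_1=(D-K_0^\dagger K_0)^{1/2}$. By (2), the matrix $A_0$ and the coupling matrix $(K_0;K_1)$ define a system $F$ with $S=I$. By (F1) it is a stable cascade.

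The hypothesis says that $Z$ satisfies the state equation of $F$ with input beam $(W;0)$. So $F$ carries this beam to $(W+K_0Z;\,K_1Z)$, which has the stated Gram matrix and row space. The last assertion is (4) applied to $F$. ∎

A suitable $D$ always exists, because its real part may be arbitrarily large.

**Lemma 5.** *Let $P$ be regular, let $Z$ be real of size $2r\times2n$, and let $Z_1=\Pi Z$ with $\Pi$ real. There is a regular $P_1$ with $\Im\{P-P_1\}=\partial(\frac14Z^T\Theta Z)$ and the following property. For every real $Y$ of the size of $Z_1$ and all sufficiently large $k$,*
$$P\to_rP_1+Z_1^TY+Y^TZ_1+kZ_1^TZ_1,$$
*using $r$ oscillators.*

**Proof.** Every real row is the imaginary part of a row in $\operatorname{row}(P)$. Hence Lemma 4 applies with $A_0=-I$ and some $\Lambda=K_0^\dagger W$ and $D$. Let $P_1$ be the result.

By regularity, $Y=K_Y^\dagger W$ for some $K_Y$. Replace $K_0$ by $K_0+K_Y\Pi$. This replaces $\Lambda$ by $\Lambda+\Pi^TY$, which has the same imaginary part. The form
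$$D-(K_0+K_Y\Pi)^\dagger(K_0+K_Y\Pi)$$
is positive definite on $\ker\Pi$. Adding $k\Pi^T\Pi$ therefore makes it positive definite for large $k$. Apply Lemma 4 with $D+k\Pi^T\Pi$. ∎

The next lemma shows that the whole state can be made available with few active oscillators.

**Lemma 6.**

*(i) There is a regular $P$ with $P_{\rm in}\to_mP$, using at most $2n$ oscillators.*

*(ii) For every real $Z$ with $2n$ columns and at most $2m$ rows, there is a regular $P$ with $P_{\rm in}\to_{2m}P+kZ^TZ$ for all large $k$, using at most $2n+m$ oscillators.*

*(iii) If $ZB$ is invertible and $ZA=A_0Z$ for some $A_0$, the index $2m$ in (ii) may be replaced by $m$.*

**Proof.** (i) Choose a complete flag $0=\mathcal L_0\subset\dots\subset\mathcal L_{2n}$ of complex row spaces with $\mathcal L_jA\subset\mathcal L_j$. Starting from $P_{\rm in}$, we maintain
$$P\mathcal N=0,\qquad \operatorname{row}(P)\supset\operatorname{row}(P_{\rm in})+\mathcal L_j .$$
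At $j=2n$ this says that $P$ is regular.

For $\ell\in\mathcal L_{j+1}\setminus\mathcal L_j$ we have $\ell A-\lambda\ell\in\mathcal L_j$, where $\lambda$ is an eigenvalue of $A$. Put
$$g=\dot\ell-\lambda\ell=[\ell A-\lambda\ell\quad \ell B],\qquad \gamma=-2\Re\lambda>0 .$$

*Case 1: $\ell$ can be chosen with $\ell\mathcal K=0$.* Then $\ell B\in\operatorname{row}(\Sigma)$, so $g\in\operatorname{row}(P)$. Now
$$P-\partial(\varepsilon\ell^\dagger\ell)=\Big(P-\frac\varepsilon\gamma g^\dagger g\Big)+\varepsilon\gamma\Big(\ell-\frac g\gamma\Big)^\dagger\Big(\ell-\frac g\gamma\Big).$$
For small $\varepsilon>0$ this is positive semidefinite, with row space $\operatorname{row}(P)+\mathbb C\ell$. By Lemma 3 one passive oscillator performs the step.

*Case 2: no such choice exists.* Let $Z=(\Re\ell;\Im\ell)$, and let $A_0$ be the real $2\times2$ matrix of multiplication by $\lambda$. Then $\dot Z-A_0Z=(\Re g;\Im g)$.

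The rows of $\Sigma$ and $\Sigma^\#$ together span everything, so $g=g_1+g_2^\#$ with $g_1,g_2\in\operatorname{row}(P)$. Hence $\Re g=\Im\{i(g_1+g_2)\}$ and $\Im g=\Im\{g_1-g_2\}$. Lemma 4 performs the step with one oscillator.

In Case 2 the restrictions to $\mathcal K$ of the rows in $\mathcal L_{j+1}$ span more than those of $\mathcal L_j$. So this case occurs at most $\dim\mathcal K\le m$ times.

(ii) Pad $Z$ to $2m$ rows, and follow (i) by Lemma 5 with $Z_1=Z$ and $Y=0$.

(iii) Since $Z$ has full row rank, $A_0$ is Hurwitz. By the real Schur decomposition, with the real eigenvalues placed together, an orthogonal change of the rows of $Z$ makes $A_0$ lower $2\times2$ block triangular. As $\dot Z-A_0Z=[0\ \ ZB]$, Lemma 4 applies to $P_{\rm in}$ with $r=m$.

Continue as in (i) from $\mathcal L_{2m}=\operatorname{row}(Z)$. This space already restricts onto the whole dual of $\mathcal K$, so Case 2 does not occur. Replacing $D$ by $D+kI$ in the first step adds $kZ^TZ$, which bypasses the later steps. ∎

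Signals must also be removed from the spare fields. This is done by time reversal.

**Lemma 7.** *For every real $Z$ with $2n$ columns and at most $2m$ rows, there is a regular $P$ with $P+kZ^TZ\to_{2m}P_{\rm out}$ for all large $k$, using at most $2n+m$ oscillators. If $ZB$ is invertible and $ZA^\times=A_0Z$ for some $A_0$, the index may be replaced by $m$.*

**Proof.** Let $\rho=\operatorname{diag}(1,-1,\dots,1,-1)$, so that $\Sigma\rho=\Sigma^\#$ and $\rho\Theta\rho=-\Theta$. To any system $F=(S,Kx,\frac12x^TRx)$ associate
$$\hat F=(S^T,\ -S^TK^\#\rho x,\ \tfrac12x^T\rho R\rho x).$$
Substitution in (1) shows that $(u,x,y)(t)$ is a solution for $F$ if and only if $(\rho y,\rho x,\rho u)(-t)$ is a solution for $\hat F$. Also $\hat A=-\rho\Theta A^T\Theta\rho$. So this operation preserves stability and passivity, and it reverses the order of a cascade.

Define $E$ by $E(x;u)=(\rho x;\rho(Cx+u))$. Apply the correspondence to exponential solutions. It shows that if $F$ carries a beam $W$ of $\hat G$ to $W'$, then $\hat F$ carries the beam $W'^\#E$ of $G$ to $W^\#E$.

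The induced map $P\mapsto E^TP^\#E$ sends $\partial\Omega$, formed for $\hat G$ with $\Omega$ real, to $-\partial(\rho\Omega\rho)$. It therefore reverses arrows. It also preserves regularity, sends the input Gram matrix of $\hat G$ to $P_{\rm out}$, and sends $(Z\rho)^T(Z\rho)$ to $Z^TZ$.

Now apply Lemma 6 to $\hat G$ and $Z\rho$. For the last assertion use $\hat A=-\rho A^\times\rho$ and $\hat B=-\rho B\rho$. ∎

## 5 Realization with few active oscillators

It remains to connect two regular beams. Let $b=\operatorname{rank}B\le2m$. Let $V$ be a real $(2n-b)\times2n$ matrix whose kernel is the range of $B$; it is empty if $b=2n$.

Call a real $b\times2n$ matrix $Z$ *complementary* if $(V;Z)$ is invertible. Then
$$\dot V=VA=A_ZV+B_ZZ$$
for unique matrices $A_Z,B_Z$. The pair $(A_Z,B_Z)$ is controllable, because a left eigenvector $w$ of $A_Z$ with $wB_Z=0$ would give a left eigenvector $wV$ of $A$ that annihilates $B$.

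**Lemma 8.** *There is a complementary $Z_+$ with $-A_{Z_+}$ Hurwitz. For any such $Z_+$ there are a complementary $Z_-$ with $A_{Z_-}$ Hurwitz and a real $M_0\succ0$ such that*
$$\partial(V^TM_0V)=Z_-^TZ_--Z_+^TZ_+.\tag5$$

**Proof.** Replacing $Z$ by $Z-\Phi V$ replaces $A_Z$ by $A_Z+B_Z\Phi$. So $Z_+$ exists by pole placement. Write $A_+,B_+$ for its matrices, and define $M_0\succ0$ by
$$A_+M_0^{-1}+M_0^{-1}A_+^T=B_+B_+^T .$$
Put $Z_-=Z_++B_+^TM_0V$. Then $A_{Z_-}=-M_0^{-1}A_+^TM_0$ is Hurwitz. Expanding both sides of (5) and using $M_0A_++A_+^TM_0=M_0B_+B_+^TM_0$ proves the identity. ∎

**Lemma 9.** *Let $Z_-$ be complementary and $\Omega$ real skew-symmetric. There are $r\le m$, a real $2r\times2n$ matrix $Z$ with $\operatorname{row}(Z)\supset\operatorname{row}(Z_-)$, and a Hermitian $Q$ such that*
$$\Omega=\tfrac14Z^T\Theta Z+\Im Q,\qquad Q\mathcal K=0,\qquad Q+kV^TV\succeq0\ \text{ for large }k .$$

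**Proof.** The rows in $\operatorname{row}(Z_-)$ that annihilate $\mathcal K$ form a space of dimension $h=b-\dim\mathcal K$. Write a basis of it as $\Sigma Z_1$ with $Z_1$ real.

The sum $\mathcal K+\mathcal K^\#$ is the complex range of $B$, which no nonzero row in $\operatorname{row}(Z_-)$ annihilates. So the $2h$ rows of $Z_1$ are independent. Complete them by $b-2h$ real rows $Z_0$ to a basis of $\operatorname{row}(Z_-)$.

Since $(Z_0;Z_1;V)$ is invertible,
$$\Omega=Z_0^TY_0-Y_0^TZ_0+Z_1^T\Omega_1Z_1+Z_1^T\Omega_2V-V^T\Omega_2^TZ_1+V^T\Omega_3V$$
with real coefficients, $\Omega_1$ and $\Omega_3$ being skew-symmetric. Choose $t>0$ such that $\Omega_1-\frac t4\Theta$ is invertible, and write this matrix as $\frac14N^T\Theta N$ with $N$ real and invertible. Choose a complex $L$ with $\Im\{\Sigma^\dagger L\}=\Omega_2$, and set
$$Q=(\Sigma Z_1;V)^\dagger\begin{bmatrix}tI&L\\L^\dagger&i\Omega_3\end{bmatrix}(\Sigma Z_1;V).$$
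Let $Z$ consist of $NZ_1$, followed by the pairs formed by a row of $Z_0$ and four times the corresponding row of $Y_0$.

Then $r=h+(b-2h)=\dim\mathcal K\le m$, and the formula for $\Omega$ holds term by term. Both $\Sigma Z_1$ and $V$ annihilate $\mathcal K$. The last assertion holds because $t>0$. ∎

**Theorem 10.** *Every stable system $G$ with $n$ degrees of freedom and $m$ fields is realized with spare fields by a stable cascade of at most $6n+2m$ oscillators, at most $4m$ of which are active. In particular,*
$$\alpha(G)\le4m .$$
*If $A$ has a real invariant subspace of dimension $2m$ on which $C$ is injective, then $\alpha(G)\le3m$. This condition is generic when $n\ge m$.*

**Proof.** Take $Z_\pm$ and $M_0$ from Lemma 8. Lemmas 6(i) and 7 give regular $P_a$ and $P_b$ with
$$P_{\rm in}\to_mP_a,\qquad P_b+kZ_+^TZ_+\to_{2m}P_{\rm out}\quad\text{for all large }k.$$
By (4) and the definition of the arrows, $\Im\{P_a-P_b\}=\partial\Omega$ for a real skew-symmetric $\Omega$. Take $Z$ and $Q$ from Lemma 9. Let $P_1$ be given by Lemma 5 for $P_a$, $Z$ and $Z_1=Z_-$.

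The Hermitian matrix
$$X=P_1-\partial Q-P_b$$
has zero imaginary part by the choice of $Z$ and $Q$. It annihilates $\mathcal N$, since $P_1$ and $P_b$ are regular and $Q\mathcal K=0$. Being real, it also annihilates $\mathcal N^\#$, and hence every $(0;u)$. Thus $X$ is a real quadratic form in $x$ alone.

For real symmetric $M$, the form $\partial(V^TMV)$ also depends on $x$ alone. On $\ker Z_-$, in the coordinate $Vx$, it equals $A_{Z_-}^TM+MA_{Z_-}$. As $A_{Z_-}$ is Hurwitz, we can choose $M$ so that it agrees there with $X$. Then, for some real $Y$,
$$X-\partial(V^TMV)=-Z_-^TY-Y^TZ_- .\tag6$$

Now put
$$P_2=P_1+Z_-^TY+Y^TZ_-+kZ_-^TZ_-,\qquad Q_2=Q+V^T(M+kM_0)V .$$
None of the earlier choices depends on $k$. For large $k$ we have $P_a\to_mP_2$ by Lemma 5, and $Q_2\succeq0$ by Lemma 9. Equations (5) and (6) give
$$P_2-\partial Q_2=P_b+kZ_+^TZ_+\succeq0 .$$
So Lemma 3 supplies the missing arrow in
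$$P_{\rm in}\ \to_m\ P_a\ \to_m\ P_2\ \to_0\ P_b+kZ_+^TZ_+\ \to_{2m}\ P_{\rm out}.$$
The four sections have at most $2n$, $m$, $2n$ and $2n+m$ oscillators. By Remark 2 their cascade realizes $G$.

For the second assertion, let $AX_0=X_0A_1$ with $X_0$ real and $CX_0$ invertible. Take $Z_+=X_0^T\Theta$. By (3),
$$Z_+A^\times=-A_1^TZ_+,\qquad Z_+B=-(CX_0)^T\Theta .$$
Thus $Z_+$ is complementary. Since $VA=VA^\times$, the matrix $A_{Z_+}$ represents the restriction of $A^\times$ to its invariant subspace $\ker Z_+$. Hence $-A_{Z_+}$ is Hurwitz, and by Lemma 7 the last arrow has index $m$.

If $n\ge m$, every $A$ has a real invariant subspace of dimension $2m$, and almost every $C$ is injective on it. ∎

The number of spare fields can also be made independent of $n$, at the price of further passive oscillators.

**Corollary 11.** *Every stable $G$ is realized by a stable cascade with $\alpha(G)$ active oscillators and at most $m+2\alpha(G)\le9m$ spare fields.*

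**Proof.** We use two standard facts, which hold equally for complex coefficients. A stable proper rational matrix with $d$ columns factors as $U_{\rm i}U_{\rm o}$, where $U_{\rm i}$ is inner and $U_{\rm o}$ is stable and proper with at most $d$ rows [11, Ch. 7]. Any inner matrix can be completed by further columns to a square inner matrix [12, Ch. 13].

Take a realization with $r=\alpha(G)$ active oscillators. The coupling matrix of an oscillator has rank at most two. After inserting constant unitaries, each active oscillator therefore touches only the first two fields. The passive sections before, between and after them are inner matrices $U_0,\dots,U_r$. In $U_0$ keep only the $m$ columns of the main inputs.

Proceed through $j=0,\dots,r-1$, assuming that $U_j$ has at most $m+2j$ columns. Write $U_j=(U';U_{\rm i}U_{\rm o})$, where $U'$ consists of the first two rows. Replace $U_j$ by $(U';U_{\rm o})$, which is inner and has at most $m+2j+2$ rows. Move $\operatorname{diag}(I_2,U_{\rm i})$ past the next active oscillator into $U_{j+1}$.

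Treat $U_r$ in the same way, with $U'$ its first $m$ rows. The last factor $U_{\rm i}$ is injective and its output signal is zero. So its input signal is zero, and it can be dropped.

Every section now has at most $2m+2r$ rows. Pad each to that size with zero rows and complete it to a square inner matrix. The added inputs carry no signal, so (F2), (F3) and Remark 2 finish the proof. ∎

## 6 Lower bounds

Let $\mathcal C$ realize a stable $G$ as in Definition 1. By (F1) we may take all its scattering matrices to be $I$, changing only $\Xi'$.

Since $\mathcal C$ is observable, its part reachable from the main inputs is a minimal realization of $(\Xi_G;0)$. Hence there is an injective real $T$ with
$$A_{\mathcal C}T=TA,\qquad B_{\mathcal C}(I;0)=TB,\qquad C_{\mathcal C}T=(C;0).$$
For each solution $(u,x,y)$ of $G$, the state $Tx$ solves the equations of $\mathcal C$ with input $(u;0)$ and output $(y;0)$. Both $T^T\Theta T$ and $\Theta$ solve the Lyapunov equation (2), so
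$$T^T\Theta T=\Theta.\tag7$$

Let $T_j$ be the two rows of $T$ belonging to oscillator $j$, and call that oscillator *excited* if $T_j\ne0$. Let $\mu$ and $\nu$ be the first and last excited oscillators. An oscillator whose state stays zero does not change the signal. Therefore
$$T_\mu A=A_\mu T_\mu,\quad T_\mu B=B_\mu(I;0),\qquad T_\nu A^\times=A_\nu^\times T_\nu,\quad T_\nu B=B_\nu(I;0).\tag8$$

Consider the condition

$$\text{no left eigenvector of }A\text{ or of }A^\times\text{ annihilates }\mathcal K.\tag{$*$}$$

It is generic. For $A$ this is clear in the parameters $(A,B)$. The left eigenvectors of $A^\times$ are the rows $v^T\Theta$ with $v$ an eigenvector of $A$, and $v^T\Theta B=-(Cv)^T\Theta$. So for $A^\times$ it is clear in the parameters $(A,C)$.

**Lemma 12.** *If $n\ge2$ and $(*)$ holds, then $\mu\neq\nu$, both oscillators are active, and each shares an eigenvalue with $A$.*

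**Proof.** Injectivity of $T$ gives $\mu\ne\nu$. The shared eigenvalues follow from (8), because the operation $^\times$ negates spectra.

If oscillator $\mu$ were passive, $\sigma$ would be a left eigenvector of $A_\mu$, with $\sigma B_\mu\in\operatorname{row}(\Sigma)$. By (8), $\sigma T_\mu\neq0$ would be a left eigenvector of $A$ annihilating $\mathcal K$. The same argument applies to $\nu$ and $A^\times$. ∎

**Theorem 13.**

*(i) For generic stable $G$, every stable cascade that realizes $G$ without spare fields consists of $n$ active oscillators.*

*(ii) For every $m$ there is a stable $G$ with $m$ fields and $\alpha(G)\ge2m$.*

*(iii) For $m=1$ and $n\ge6$, a generic stable $G$ has $\alpha(G)=3$.*

**Proof.** (i) The cascade is minimal, so it has $n$ oscillators and is similar to $G$. An oscillator with $S=I$ has $4m+3$ real parameters, and a passive one has $2m+1$.

Consider the pairs $(A,C)$ similar to a cascade with a passive oscillator in a given position. They form the rational image of a set of dimension $4n^2+(n-1)(4m+3)+2m+1$. Symplectic changes of coordinates in the other oscillators make every fibre at least $3(n-1)$-dimensional. The image thus has dimension at most $4n^2+4mn-2m+1<4n^2+4mn$.

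(ii) Choose stable systems $G_1,\dots,G_m$, each with one field and two degrees of freedom, that satisfy $(*)$ and have nonreal, pairwise disjoint spectra. Generic perturbations of cascades of two detuned cavities will do.

A cascade realizing their concatenation realizes each $G_j$ with spare fields. By Lemma 12 it contains two active oscillators that share an eigenvalue with $G_j$. As the eigenvalues are nonreal, both eigenvalues of such an oscillator belong to $G_j$. These $2m$ oscillators are therefore distinct.

(iii) Theorem 10 gives $\alpha(G)\le3$. Assume that $(*)$ holds, that $A$ has simple eigenvalues, and that a realization has at most two active oscillators. These must be $\mu$ and $\nu$. Put
$$\Phi_1=\Xi_\mu(I;0),\qquad \Phi_2=\Xi_\nu^{-1}(I;0),\qquad \Pi_j=\Phi_j^\sim\Phi_j .$$
The passive section between them maps $\Phi_1$ to $\Phi_2\Xi_G$. Hence $\Xi_G^\sim\Pi_2\Xi_G=\Pi_1$, that is,
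$$\Pi_2\,\Xi_G=\Theta\,\Xi_G\Theta^{-1}\Pi_1 .$$

At least $2n-4\ge7$ eigenvalues $\lambda$ of $A$ are not poles of $\Pi_1$ or $\Pi_2$. At such a $\lambda$ the residue of $\Xi_G$ is $(Cv)(\ell B)$, where $v$ and $\ell$ are right and left eigenvectors and $\ell B\ne0$. Take residues and multiply on the left by $(Cv)^T$. Since $(Cv)^T\Theta Cv=0$, we get
$$(Cv)^T\Pi_2(\lambda)\,Cv=0 .$$

Let $\chi$ be the characteristic polynomial of $A_\nu^\times$. Then $\chi(s)\chi(-s)\Pi_2(s)$ is a polynomial with leading term $s^4I$, and its symmetric part is even in $s$. Generically $Cv$ is proportional to a vector $(1;\tau)$. So at seven points $(\lambda,\tau)$, the seven polynomials
$$\lambda^4(1+\tau^2),\qquad \lambda^{2j}\tau^{k}\quad(j=0,1;\ k=0,1,2)$$
satisfy one and the same nontrivial linear relation.

These polynomials are linearly independent, so the associated $7\times7$ determinant is a nonzero polynomial in the seven points. By varying $(A,C)$, the $2n$ points $(\lambda,\tau)$ can be moved freely, subject only to closure under conjugation. Thus generically none of these determinants vanishes, and two active oscillators do not suffice. ∎

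Finally we show that four active oscillators can be needed for one field. The example uses a single Jordan block whose invariant plane is isotropic, an obstruction that appears in [4, Example 11], together with a large gain.

**Example 14.** Cascade eleven resonant cavities with coupling operators $\sqrt2\,a_j$ on one field. Add the direct interaction Hamiltonian
$$H^d=q_1q_2+\kappa\,p_3p_9+q_{10}q_{11},\qquad\kappa>0 .$$
With $x_j=(q_j;p_j)$, the resulting system $G_\kappa$ is
$$\dot x_j=-x_j-2\sum_{k<j}x_k-\sqrt2\,u+2J\nabla_{x_j}H^d,\qquad y=u+\sqrt2\sum_kx_k.\tag9$$
Order the coordinates as
$$q_1,\ q_2,\ p_1,\dots,p_9,\ q_3,\dots,q_{11},\ p_{10},\ p_{11}.\tag{10}$$
Then $A$ is lower triangular, with diagonal entries $-1$ and no zero on the subdiagonal. So $G_\kappa$ is stable, and the $A$-invariant row spaces are spanned by initial segments of (10).

Reversing time and replacing $j$ by $12-j$ reproduces the state equation (9), with $-y$ and $-H^d$ in place of $u$ and $H^d$.

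**Theorem 15.** *For all sufficiently large $\kappa$, $\alpha(G_\kappa)=4$.*

**Proof.** By Theorem 10 it suffices to exclude a realization with at most three active oscillators. Suppose one exists.

Up to scale, the only left eigenvectors of $A$ and $A^\times$ are $q_1$ and $q_{11}$. Both give $[-\sqrt2\ \ 0]$ when multiplied by $B$. So $(*)$ holds, and $\mu$ and $\nu$ are active. By (8), $T_\mu x$ depends only on $q_1,q_2$, and $T_\nu x$ only on $q_{10},q_{11}$. Let $h$ be the third excited active oscillator, or put $h=\mu$ if there is none.

For $v=(\xi_3,\eta_3,\dots,\xi_9,\eta_9)^T\in\mathbb R^{14}$, define the state $x(v)$ by $x_j=(\kappa\xi_j;\eta_j)$ for $3\le j\le9$ and $x_j=0$ otherwise. Then
$$x(v)^T\Theta\,x(v')=\kappa\,v^T\Theta v'.\tag{11}$$

Drive $G_\kappa$ from rest on $[-1,0]$ with $u=(0;\varphi)$. Then $q_1=q_2=0$ throughout. The variables
$$p_1,\dots,p_9,\ q_3/\kappa,\dots,q_{11}/\kappa$$
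obey closed equations that do not involve $\kappa$. They are controllable from $\varphi$, because their matrix is triangular as in (10) and $\varphi$ enters the first variable.

So there is an input, linear in $v$, that brings all coordinates except $p_{10},p_{11}$ to their values in $x(v)$. It satisfies $\int|u|^2\le c|v|^2$ with $c$ independent of $\kappa$. Under two linear conditions on $v$, it reaches $x(v)$ exactly.

Along this solution, each oscillator before $h$ is passive or has zero state. Summing their energy balances gives
$$\sum_{j<h}|T_jx(v)|^2\le c|v|^2 .$$

Now use the symmetry noted in Example 14, enlarging $c$ if necessary. Under two more linear conditions, a solution on $[0,1]$ leads from $x(v)$ to rest, with $q_{10}=q_{11}=0$ throughout and $\int|y|^2\le c|v|^2$. Along it, each oscillator after $h$ is passive or has zero state. Hence
$$\sum_{j>h}|T_jx(v)|^2\le c|v|^2 .$$

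Impose also the two conditions $T_hx(v)=0$. We obtain a subspace $\mathcal V\subset\mathbb R^{14}$ of dimension at least $8$ on which $|Tx(v)|^2\le2c|v|^2$.

Since $8+8>14$, there is a nonzero $v\in\mathcal V$ with $v'=\Theta v\in\mathcal V$. By (7) and (11),
$$\kappa|v|^2=\big|(Tx(v))^T\Theta\,Tx(v')\big|\le2c|v|^2 .$$
This is impossible for $\kappa>2c$. ∎

## 7 Conclusions

With decoupled spare fields, the number of active oscillators needed in a pure cascade realization of a stable system is bounded in terms of its number of fields alone. Without spare fields, a stable cascade generically needs one for each degree of freedom. For one field the worst-case number is four, and the generic number for $n\ge6$ is three.

For $m\ge2$ we have placed the worst-case number between $2m$ and $4m$ but have not determined it. The construction assumes ideal components and gives no bound on the coupling strengths of the active oscillators. How their number trades against their strength remains open.
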